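# Limits of Dynamic Learning and Uncapacitated Assortment Decisions under the Boundary Condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** Li, Wei, Xie, Zheng and Yan study assortment learning under non-parametric choice. They single out a *boundary condition*: the linear programming (LP) relaxation of the true instance has a unique maximizer, and it is integral. Their regret bound under this condition grows with the number $\kappa$ of index sets, which can be exponential in the number $n$ of products. It also grows as the margin $\gamma$ of the condition shrinks. We study how far these dependences can be reduced when there is no capacity constraint.

For their rank-based relaxation, $\kappa$ can be removed. A polynomial-time policy that is not told the customer types has regret $\mathrm{poly}(n,\log T)\min\{T^{2/3},\gamma^{-2}\}$ over $T$ periods. We construct instances showing that both exponents are optimal, even with known types and unlimited computation. Consequently, regret $\mathrm{poly}(n,\log T)\,T^a\gamma^{-b}$ with $a,b\ge0$ is attainable exactly when $3a+b\ge2$.

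For their tree-based relaxation, $\kappa$ cannot be removed. If the index sets are given and polynomial factors in $\kappa$ are allowed, polynomial-time policies attain exactly the exponents with $2a+b\ge2$, unless NP = RP.

**Key words:** Non-parametric choice model; Assortment selection; Regret lower bound; Boundary condition; Roof duality.

## 1 Introduction

### 1.1 Background and Motivation

A non-parametric choice model describes a market as a mixture of customer types, each following a preference list or a decision tree. Li et al. (n.d.) consider a firm that knows the types, does not know their probabilities, and sees only sales. They measure difficulty by the number $\kappa$ of *index sets*, the groups of types that buy the same product from some assortment. Their LPUCB algorithm has regret $\tilde O(\sqrt{\kappa nT})$ without a capacity constraint, but it enumerates all assortments.

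Their second algorithm, bOGD-EG, follows estimated subgradients of an LP relaxation. Its general regret bound is linear in $T$. Under the boundary condition, their Theorem 3 states the bound
$$\left(1+\frac{2}{\underline\nabla}\right)\left(\frac32n\sqrt T+4\sqrt{\kappa nT\log 2\kappa T}\right),$$
where the instance-dependent constant $\underline\nabla$ acts as a margin.

This bound says nothing until $T$ exceeds both $\kappa$ and $\underline\nabla^{-2}$. The first can be exponential in $n$, and the second is unbounded. We ask whether either is needed.

### 1.2 Contributions

All results concern the problem without a capacity constraint. The margin $\gamma$ is defined in Section 3.2.

**1. Learning without the customer types.** We show that the rank-based relaxation depends only on purchase probabilities and can be estimated from sales at fractional points. Under its boundary condition, this yields a polynomial-time policy with regret
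$$\tilde O\left(\min\{n^{8/3}T^{2/3},\;n^8\gamma^{-2}\}\right).$$
The policy knows neither the types nor $\gamma$, and there may be any number of types (Theorem 1).

**2. A lower bound with matching exponents.** We construct rank-based instances that satisfy the boundary condition and force regret
$$\Omega\left(\min\{n^{-2}T^{2/3},\;n^{-8}\gamma^{-2}\}\right)$$
for small margins and horizons up to exponential in $n$ (Theorem 2). In particular, the best margin dependence in a bound of order $\mathrm{poly}(n,\log T)\sqrt T$ is exactly $\gamma^{-1/2}$.

**3. A separation between the two relaxations.** Under the boundary condition for the tree-based relaxation, regret can be linear for exponentially many periods, even with margin $1/n$. When the index sets are given, we attain $\tilde O(\sqrt{\kappa nT}/\gamma)$ in polynomial time. No polynomial-time policy can lower this power of $1/\gamma$ unless NP = RP (Theorem 3). We prove the upper bound with a new policy, because bOGD-EG as specified can have linear regret under the boundary condition (Example 1).

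### 1.3 Organization of the Paper

Section 2 discusses earlier work and Section 3 gives the model. Sections 4 and 5 present the upper and lower bounds for the rank-based relaxation. Section 6 treats the tree-based relaxation, and Section 7 concludes. Proofs are in the Appendix.

## 2 Literature Review

### 2.1 Non-parametric Choice Models and Assortment Optimization

Farias et al. (2013) predict revenue by the worst case over ranking distributions consistent with data, and Sturt (2021) optimizes assortments under this criterion. Section 6 applies the same pessimistic principle to a relaxation. Aouad et al. (2018) show that the offline rank-based problem is hard to approximate. The rank-based relaxation of Li et al. follows Feldman et al. (2019). Their tree-based relaxation is SplitMIO of Akchen and Mišić (2021), which extends Bertsimas and Mišić (2019).

Susan et al. (2024) study active estimation of rank-based models. For regret, the closest work is Li et al. With known types one can also use linear bandit methods, whose bounds grow with the number of types (Lattimore and Szepesvári 2020). We know of no earlier sublinear regret bound under the boundary condition that is polynomial in $n$ for arbitrary collections of lists, and of no earlier lower bound specific to that condition.

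### 2.2 Methodology

The rank-based relaxation belongs to the family of roof duality relaxations, introduced by Hammer et al. (1984) and extended by Lu and Williams (1987) and Kolmogorov (2010). Treating a variable and its complement as separate elements comes from that literature. So does the use of 2-SAT to find integral solutions; see also Hochbaum et al. (1993). Our contribution is to show that sales reveal both the relaxation and the clauses needed for rounding, with no access to the terms of the objective.

Hazan and Kale (2012) estimate subgradients of a Lovász extension from bandit feedback, as we do. In their problem, $T^{2/3}$ can be improved to $\sqrt T$ at polynomial cost in the dimension (see Lattimore 2024). Theorem 2 rules this out here. Its trade-off between costly informative actions and cheap uninformative ones is familiar from Cesa-Bianchi et al. (2006) and Hao et al. (2020). The new difficulty is to realize it with preference lists, visible purchases and an integral LP optimum.

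Brukhim et al. (2025) and Kosoy and Pathak (2026) give other settings in which planning is easy and learning is NP-hard. Like theirs, our reduction simulates a learner without knowing the hidden solution.

## 3 Problem Formulation

### 3.1 Basic Model

Product $i\in[n]$ has a known rational price $p_i\in[0,1]$. Any assortment $S\subseteq[n]$ may be offered, and we identify it with its indicator vector. Each period brings one customer, whose type $g\in\mathcal F$ is drawn independently from an unknown distribution $\boldsymbol\lambda^0$.

A *rank-based* type is a list $(g^1,\dots,g^{|g|})$ of distinct products, possibly empty. The customer buys the first offered product on the list, if there is one. A *tree-based* type follows a binary tree. Each split asks whether a product is offered, and each leaf specifies an offered product or no purchase.

The index set $I_{i,S}$ consists of the types that buy $i\in S$, and $\kappa$ counts the distinct index sets. The purchase probability is $v_{i,S}=\lambda^0(I_{i,S})$.

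### 3.2 Optimization Problem and Performance Metric

Let $R(S)=\sum_{i\in S}p_iv_{i,S}$ and $R^*=\max_SR(S)$. A policy knows $T$, may randomize, and observes only purchases. Its regret is
$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\big(R^*-R(S_t)\big).$$
A policy is *polynomial-time* if its total running time is polynomial in $T$ and the length of its input.

Li et al. use two relaxations on $x\in[0,1]^n$. Their problem SG-*rank* has value
$$f^{\rm rank}(x,\boldsymbol\lambda)=\sum_{g\in\mathcal F}\sum_{j=1}^{|g|}\lambda_g\,p_{g^j}\min\{x_{g^j},1-x_{g^1},\dots,1-x_{g^{j-1}}\}.\tag{1}$$
Their problem SG-*tree* has value $f^{\rm tree}(x,\boldsymbol\lambda)=\sum_g\lambda_g\max_{y_g}\sum_\ell p_\ell y_{g,\ell}$. Here $p_\ell$ is the revenue at leaf $\ell$, and $y_g$ is a probability vector on the leaves of $g$. At each split on product $i$, it may put mass at most $x_i$ below the "offered" branch and at most $1-x_i$ below the other.

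We omit the argument $\boldsymbol\lambda^0$. Both functions equal $R$ on $\{0,1\}^n$. A list is also a tree, and for lists the constraints give $f^{\rm tree}\le f^{\rm rank}$.

A relaxation $f$ has **margin** $\gamma>0$ if some $S^*\in\{0,1\}^n$ satisfies
$$f(x)\le f(S^*)-\gamma\|x-S^*\|_1\qquad\text{for all }x\in[0,1]^n.\tag{2}$$
Necessarily $\gamma\le1$. Since $f$ is concave and piecewise linear, the boundary condition holds exactly when (2) holds for some $\gamma>0$. Inequality (2) says that $\gamma(2S^*-\mathbf 1)$ is a supergradient at $S^*$, and we use it as the precise form of $\underline\nabla$.

The boundary condition does not limit the number of types. The function (1) is $n$-Lipschitz in $\|\cdot\|_1$, so replacing a fraction $\delta$ of the customers by an arbitrary rank-based population leaves a margin of at least $(1-\delta)\gamma-\delta n$.

For a rank-based instance, let $f^*=\max_xf^{\rm rank}(x)$ and let $G=f^*-R^*$ be the integrality gap. Let $\Delta$ be the revenue difference between the best and second-best assortments. If $f^{\rm rank}$ has margin $\gamma$, then $G=0$ and $\Delta\ge\gamma$.

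## 4 Probing-based Method for the Rank-based Relaxation

### 4.1 Observing the Relaxation from Sales

Each product $i$ has two *literals*, $i$ and $\bar i$, with values $x_i$ and $x_{\bar i}=1-x_i$. Let $[S]$ be the set of $n$ literals that are true at assortment $S$.

Each summand of (1) is a *term*: a set of literals $\{g^j,\overline{g^1},\dots,\overline{g^{j-1}}\}$ with weight $\lambda^0_gp_{g^j}$. For any set $U$ of literals, let $h(U)$ be the total weight of the terms contained in $U$. Define the assortments
$$B_i(U)=\{i\}\cup\{k\in[n]:\bar k\notin U\}.$$

**LEMMA 1.** *For every set $U$ of literals and every $x\in[0,1]^n$,*
$$h(U)=\sum_{i\in U\cap[n]}p_i\,v_{i,B_i(U)},\qquad f^{\rm rank}(x)=\int_0^1h(\{u:x_u\ge t\})\,dt.$$

Thus the rank-based boundary condition is a property of prices and purchase probabilities alone. The lemma also gives an unbiased estimate $\hat h(U)$, which we call a **probe**. For each $i\in[n]$, offer $B_i(U)$ once, and add $p_i$ to the estimate if $i\in U$ and the customer buys $i$. A probe takes $n$ periods.

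### 4.2 Probe-and-Satisfy Algorithm

With a small margin, a nearly optimal fractional point may be far from $S^*$, so rounding its coordinates is unsafe. The algorithm therefore estimates a linear upper bound on revenue, together with the slack in that bound caused by each pair of literals. It then forbids the costly literals and pairs.

Let $L=2n+\lceil2\ln T\rceil$. Every occurrence of $\hat h$ below is a fresh probe.

**Procedure Phase($\varepsilon$).** Set $N=\lceil40nL/\varepsilon^2\rceil$, $M=\lceil72L/\varepsilon^2\rceil$, and $A_u=0$ for every literal $u$.

1. For $s=1,\dots,N$:
   - Sort the literals by increasing $A_u-A_{\bar u}$. Let $U_{s,u}$ consist of $u$ and all later literals.
   - For each $u$, add $\hat\phi_{s,u}=\hat h(U_{s,u})-\hat h(U_{s,u}\setminus\{u\})$ to $A_u$.
2. Set $\hat\phi_u=A_u/N$.
3. For each ordered pair $(u,w)$ of literals of different products, let $\hat\psi_{uw}$ be the average of $M$ independent copies of
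$$\hat h(U)-\hat h(U\setminus\{u\})-\hat h(U\setminus\{\bar w\})+\hat h(U\setminus\{u,\bar w\}).$$
Each copy uses $U=U_{s,u}$ for a fresh uniform $s\in[N]$.
4. Return the 2-SAT formula that forbids $u$ whenever $\hat\phi_{\bar u}-\hat\phi_u>3\varepsilon$, and forbids $u$ and $w$ together whenever $\hat\psi_{uw}>4\varepsilon$.

**Algorithm 1 (Probe and Satisfy).** Start with any incumbent assortment. For $\varepsilon=\frac12,\frac14,\dots$:

1. If $\varepsilon^3<nL/T$, commit.
2. Run Phase($\varepsilon$). If its formula has no solution, commit.
3. Make a solution the new incumbent. If it is the only solution, commit.

To *commit* is to offer the incumbent in all remaining periods. The algorithm halts whenever period $T$ ends. Since 2-SAT is solvable in linear time (Aspvall et al. 1979) and uniqueness takes $n$ further calls, the algorithm is polynomial-time.

### 4.3 Theoretical Performance

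**LEMMA 2.** *Suppose $G\le1$ and $0<\varepsilon\le1$. With probability at least $1-2/T^2$, the formula returned by Phase($\varepsilon$) has both of the following properties.*

*(i) Every solution $S$ satisfies $R(S)\ge R^*-5n^2\varepsilon$.*

*(ii) If $G\le\varepsilon$, every optimal assortment is a solution.*

**THEOREM 1.** *On every uncapacitated rank-based instance, Algorithm 1, given only the prices and $T$, satisfies*
$$\mathrm{Reg}(T)\le C\min\left\{n^{7/3}L^{1/3}T^{2/3},\ \frac{n^7L}{\Delta^2}\right\}+10n^2GT$$
*for an absolute constant $C$. If $f^{\rm rank}$ has margin $\gamma$, the last term vanishes and $\Delta$ may be replaced by $\gamma$.*

Sublinear regret therefore needs only $G=0$, which is weaker than the boundary condition.

## 5 Lower Bound for the Rank-based Relaxation

### 5.1 Constructing Indistinguishable Customer Types

Let $n=2d+1$. There are $d$ pairs of cheap products $\{k^+,k^-\}$ and one expensive product $z$. Call an assortment *regular* if it contains $z$ and exactly one product from each pair.

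Fix a regular assortment $Q=\{z,q_1,\dots,q_d\}$, and let $r_k$ be the partner of $q_k$. The type $g_0=(r_1,\dots,r_d,z)$ buys $z$ from $Q$ and from no other regular assortment. Its cheap purchases, however, would reveal $Q$ one pair at a time. Masking them with exponentially many equally likely types would dilute the gain from $Q$. It turns out that $d$ further types suffice:
$$g_k=(q_k,r_{k+1},\dots,r_d),\qquad k=1,\dots,d.$$

**LEMMA 3.** *Let $S$ be regular. Each cheap product in $S$ is bought by exactly one of $g_0,\dots,g_d$. The remaining type buys $z$ if $S=Q$, and buys nothing otherwise.*

We add background customers who make every irregular assortment costly. The firm must then either search among $2^d$ regular assortments or pay for informative irregular ones. The prices are chosen so that $Q$ also maximizes the relaxation.

### 5.2 Theoretical Limit

**THEOREM 2.** *Let $n=2d+1$ with $d\ge2$. There are positive prices and a collection $\mathcal F$ of lists with the following property. Let $d^3\le T\le8^d$ and $0<\gamma\le1/(160d^4)$. For every policy, even one that knows $\mathcal F$ and $\gamma$, there is a $\boldsymbol\lambda^0$ for which $f^{\rm rank}$ has margin $\gamma$ and*
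$$\mathrm{Reg}(T)\ge\frac{T_0^{2/3}}{192\,d^2},\qquad T_0=\min\left\{T,\left\lfloor(160d^3\gamma)^{-3}\right\rfloor\right\}.$$
*This bound is $\Omega(\min\{n^{-2}T^{2/3},\,n^{-8}\gamma^{-2}\})$.*

Some exponential limit on $T$ is necessary, because treating every assortment as an arm gives regret $O(\sqrt{2^nT})$. With $n=\Theta(\log T)$, Theorems 1 and 2 agree up to powers of $\log T$.

**COROLLARY 1.** *Fix $a,b\ge0$. Regret $\mathrm{poly}(n,\log T)\,T^a\gamma^{-b}$ is attainable for all $n,T,\gamma$ and all uncapacitated instances on which $f^{\rm rank}$ has margin $\gamma$ if and only if $3a+b\ge2$. Algorithm 1 attains all such pairs simultaneously.*

Neither knowledge of the types nor unlimited computation improves these exponents.

## 6 Boundary Condition for the Tree-based Relaxation

We first explain why we do not take our upper bound from Theorem 3 of Li et al., which is stated for both relaxations. bOGD-EG permits any starting point and any estimate in its confidence space. The theorem does not hold for all these choices.

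**EXAMPLE 1.** Let $\boldsymbol p=(\frac12,1)$ and $\mathcal F=\{g,g'\}$, with $g=(1,2)$, $g'=(1)$ and $\lambda^0_g=1$. Both relaxations equal $x_1/2+\min\{x_2,1-x_1\}$, whose unique maximizer is $(0,1)$.

Start bOGD-EG at $(1,1)$. While both products are offered, the index set $\{g\}$ is never observed, so the point mass on $g'$ stays in the confidence space. That estimate admits the subgradient $(\frac12,0)$, and the projected step returns to $(1,1)$. The regret is $T/2$.

We say that *the index sets are given* if the input contains $\mathcal F$ and, for each index set $I$, a pair $(i,S)$ with $I=I_{i,S}$.

**THEOREM 3.** *Consider uncapacitated instances on which $f^{\rm tree}$ has margin $\gamma$.*

*(i) For $n\ge2$, there are prices and a known collection of trees such that, for $T\le2^{n-2}$, every policy has regret at least $T/2$ on some instance with $\gamma=1/n$.*

*(ii) If the index sets are given, a polynomial-time policy that does not know $\gamma$ has regret*
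$$O\left(\min\left\{T,\frac{\kappa n\log2\kappa T}{\gamma^2}\right\}\right)\le O\left(\frac{\sqrt{\kappa nT\log2\kappa T}}{\gamma}\right).$$

*(iii) Fix $a,b\ge0$ with $2a+b<2$. Unless NP = RP, no polynomial-time policy has regret $\mathrm{poly}(n,|\mathcal F|,\kappa,\log T)\,T^a\gamma^{-b}$. This holds even if the index sets are given, $\kappa$ and $|\mathcal F|$ are $O(n)$, and every type is a list of length at most three.*

Part (ii) attains every pair with $2a+b\ge2$. The pair $(a,b)=(\frac12,1)$ stated by Li et al. therefore lies on the polynomial-time frontier for the tree-based relaxation, unless NP = RP.

Part (iii) uses only preference lists. Its contrast with Theorem 1 comes entirely from which relaxation satisfies the boundary condition.

## 7 Concluding Remarks

Without a capacity constraint, the rank-based boundary condition permits efficient learning with no list of customer types. Among bounds polynomial in $n$, the optimal dependence on horizon and margin is $\min\{T^{2/3},\gamma^{-2}\}$, up to logarithms. The tree-based boundary condition gives no such guarantee.

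The powers of $n$ in Theorems 1 and 2 do not match. Probes can use large assortments, so Theorem 1 does not cover capacity constraints. We also leave open whether the rank-based condition permits margin-free regret $\mathrm{poly}(n,\kappa)\sqrt T$ in polynomial time.

## References

Akchen, Y.-C., V. V. Mišić. 2021. Assortment optimization under the decision forest model. arXiv:2103.14067.

Aouad, A., V. Farias, R. Levi, D. Segev. 2018. The approximability of assortment optimization under ranking preferences. *Operations Research*, 66 (6).

Aspvall, B., M. Plass, R. Tarjan. 1979. A linear-time algorithm for testing the truth of certain quantified Boolean formulas. *Information Processing Letters*, 8 (3).

Bertsimas, D., V. V. Mišić. 2019. Exact first-choice product line optimization. *Operations Research*, 67 (3).

Brukhim, N., A. Pacchiano, M. Dudík, R. Schapire. 2025. On the hardness of bandit learning. arXiv:2506.14746.

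Cesa-Bianchi, N., G. Lugosi, G. Stoltz. 2006. Regret minimization under partial monitoring. *Mathematics of Operations Research*, 31 (3).

Farias, V., S. Jagabathula, D. Shah. 2013. A nonparametric approach to modeling choice with limited data. *Management Science*, 59 (2).

Feldman, J., A. Paul, H. Topaloglu. 2019. Assortment optimization with small consideration sets. *Operations Research*, 67 (5).

Hammer, P. L., P. Hansen, B. Simeone. 1984. Roof duality, complementation and persistency in quadratic 0–1 optimization. *Mathematical Programming*, 28.

Hao, B., T. Lattimore, M. Wang. 2020. High-dimensional sparse linear bandits. *Advances in Neural Information Processing Systems*, 33.

Hazan, E., S. Kale. 2012. Online submodular minimization. *Journal of Machine Learning Research*, 13.

Hochbaum, D., N. Megiddo, J. Naor, A. Tamir. 1993. Tight bounds and 2-approximation algorithms for integer programs with two variables per inequality. *Mathematical Programming*, 62.

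Kolmogorov, V. 2010. Generalized roof duality and bisubmodular functions. arXiv:1005.2305.

Kosoy, V., V. Pathak. 2026. On the computational tractability of robust bandits. arXiv:2610.08740.

Lattimore, T. 2024. Bandit convex optimisation. arXiv:2402.06535.

Lattimore, T., C. Szepesvári. 2020. *Bandit Algorithms*. Cambridge University Press.

Li, Y., H. Wei, L. Xie, C. Zheng, H. Yan. n.d. Dynamic learning and assortment decisions under a non-parametric choice model. Manuscript.

Lu, S. H., A. C. Williams. 1987. Roof duality for polynomial 0–1 optimization. *Mathematical Programming*, 37.

Sturt, B. 2021. The value of robust assortment optimization under ranking-based choice models. arXiv:2112.05010.

Susan, F., N. Golrezaei, E. Emamjomeh-Zadeh, D. Kempe. 2024. Active learning for non-parametric choice models. arXiv:2208.03346v2.

Tovey, C. 1984. A simplified NP-complete satisfiability problem. *Discrete Applied Mathematics*, 8 (1).

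## Appendix: Proofs

### A.1 Proof of Lemma 1

The terms with positive literal $i$ correspond to the types $g$ that list $i$. Such a term lies in $U$ exactly when $i\in U$ and every product before $i$ on the list lies outside $B_i(U)$. The second condition says that $g$ buys $i$ from $B_i(U)$. Summing the weights gives the first identity.

For a term $\tau$, we have $\min_{u\in\tau}x_u=\int_0^1\mathbf 1\{x_u\ge t\text{ for all }u\in\tau\}\,dt$. Summing with weights gives the second identity. ∎

### A.2 Proof of Lemma 2

The total weight of all terms is $2f^{\rm rank}(\frac12\mathbf 1)\le2(R^*+G)\le4$. Hence every probe is a sum of independent $[0,1]$-valued variables with total mean at most 4.

**Step 1: A linear upper bound on revenue.** Let $\phi_{s,u}$ be the weight of the terms whose first literal in the $s$-th order is $u$. Let $\psi_{s,uw}$ be the weight of those among them that contain $\bar w$. By inclusion–exclusion, these are the conditional means of the probe combinations in steps 1 and 3 of Phase.

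Let $\phi_u$ and $\psi_{uw}$ be their averages over $s$. Write $\phi(S)=\sum_{u\in[S]}\phi_u$, and define $\phi_s(S)$, $\hat\phi_s(S)$ and $\hat\phi(S)$ likewise.

The revenue $R(S)$ is the weight of the terms contained in $[S]$. So $\phi_s(S)-R(S)$ is the weight of the terms that have a true first literal $u$ and contain some false literal $\bar w$. A term has at most one literal of each product, so $u$ and $w$ are distinct members of $[S]$. Averaging over $s$ gives
$$\max_{u\ne w\in[S]}\psi_{uw}\ \le\ \phi(S)-R(S)\ \le\sum_{u\ne w\in[S]}\psi_{uw},\tag{3}$$
where an empty maximum is zero.

**Step 2: Estimation error.** Let $X$ be a signed sum of independent $[0,1]$-valued variables whose means total at most $m$. Since $e^y\le1+y+y^2$ for $|y|\le1$,
$$\mathbb Ee^{\eta X}\le\exp(\eta\,\mathbb EX+m\eta^2)\qquad(|\eta|\le1).\tag{4}$$

Given the past, (4) applies to $\hat\phi_s(S)$ with $m=8n$. Iterating over $s$ and using Markov's inequality with $\eta=\pm\varepsilon/(20n)$ gives
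$$\mathbb P\big(|\hat\phi(S)-\phi(S)|>\varepsilon\big)\le2e^{-N\varepsilon^2/(40n)}\le2e^{-L}.$$

Now condition on step 1 of Phase, and let $X$ be one copy in step 3. Given its index $s$, (4) applies with $m=16$. The conditional mean $\psi_{s,uw}$ lies in $[0,4]$, so Hoeffding's lemma gives $\mathbb Ee^{\eta(X-\psi_{uw})}\le e^{18\eta^2}$. Taking $\eta=\pm\varepsilon/36$,
$$\mathbb P\big(|\hat\psi_{uw}-\psi_{uw}|>\varepsilon\big)\le2e^{-M\varepsilon^2/72}\le2e^{-L}.$$

**Step 3: The maximum of the linear bound.** We use the standard exponential weights potential. Put $\eta=\varepsilon/(20n)$ and
$$Z_s=2^{-n}\sum_S\exp\Big(\eta\sum_{r\le s}\hat\phi_r(S)\Big).$$
Then $Z_0=1$ and $Z_s/Z_{s-1}=\mathbb E_{S\sim\mu_s}e^{\eta\hat\phi_s(S)}$. Here $\mu_s$ is the product distribution under which literal $u$ is true with probability
$$x_{s,u}=\big(1+e^{-\eta(A_u-A_{\bar u})}\big)^{-1},$$
with $A$ evaluated before iteration $s$.

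The $s$-th order sorts the literals by $x_{s,u}$. The first literal of each term therefore attains that term's minimum in (1), and
$$\mathbb E_{S\sim\mu_s}\phi_s(S)=\sum_ux_{s,u}\phi_{s,u}=f^{\rm rank}(x_s)\le f^*.$$
Apply (4), and then Hoeffding's lemma to $\phi_s(S)\in[0,4]$. This gives
$$\mathbb E[Z_s\mid\text{past}]\le Z_{s-1}\exp(\eta f^*+10n\eta^2).$$
Let $V=\max_S\hat\phi(S)$. Since $Z_N\ge2^{-n}e^{\eta NV}$, Markov's inequality yields
$$\mathbb P(V>f^*+\varepsilon)\le2^ne^{-N\varepsilon^2/(40n)}\le2^ne^{-L}.$$

The failure probabilities in Steps 2 and 3 total at most $(3\cdot2^n+8n^2)e^{-L}\le2/T^2$. Assume that no failure occurs.

**Step 4: Rounding.** Maximizing $\hat\phi$ product by product gives
$$V-\hat\phi(S)=\sum_{u\in[S]}(\hat\phi_{\bar u}-\hat\phi_u)^+.\tag{5}$$
For any optimal $S^*$, (3) gives $V\ge\hat\phi(S^*)\ge R^*-\varepsilon$.

If $S$ solves the formula, then $\psi_{uw}\le5\varepsilon$ for all distinct $u,w\in[S]$. By (3) and (5),
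$$R(S)\ge V-3n\varepsilon-\varepsilon-5n(n-1)\varepsilon\ge R^*-5n^2\varepsilon.$$
This proves (i).

If $G\le\varepsilon$, then $V-\hat\phi(S^*)\le G+2\varepsilon\le3\varepsilon$. By (5), no literal of $[S^*]$ is forbidden. Also $\phi(S^*)-R^*\le V+\varepsilon-R^*\le3\varepsilon$, so (3) gives $\hat\psi_{uw}\le4\varepsilon$ for every pair in $[S^*]$. This proves (ii). ∎

### A.3 Proof of Theorem 1

The bound is trivial if $G>1$. Otherwise, at most $T$ phases begin, so failures of Lemma 2 contribute at most 2 to the regret. Assume that none occurs, and put $\varepsilon_T=(nL/T)^{1/3}$.

When the iteration with accuracy $\varepsilon$ begins, the incumbent loses at most $10n^2\varepsilon$ per period, and $\Delta\le10n^2\varepsilon$. Both facts are trivial for $\varepsilon=\frac12$. In later iterations they follow from Lemma 2(i), because the previous formula had at least two solutions.

Every phase that is run therefore has $\varepsilon\ge\max\{\varepsilon_T,\Delta/(10n^2)\}$. A phase lasts $O(n^3L/\varepsilon^2)$ periods. Summing the geometric series bounds the total exploration time by
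$$O\big(\min\{n^3L/\varepsilon_T^2,\ n^7L/\Delta^2\}\big).\tag{6}$$

There are three ways to commit.

- **The formula has no solution.** Lemma 2(ii) gives $G>\varepsilon$, so the loss per period is at most $10n^2G$.
- **The solution is unique.** It is optimal if $G\le\varepsilon$. Otherwise it loses at most $5n^2\varepsilon\le5n^2G$ per period.
- **The accuracy falls below $\varepsilon_T$.** The remaining loss is at most $10n^2\varepsilon_TT=10n^3L/\varepsilon_T^2$. In this case $\Delta\le10n^2\varepsilon_T$, so this loss is also of order (6).

Finally, $n^3L/\varepsilon_T^2=n^{7/3}L^{1/3}T^{2/3}$. ∎

### A.4 Proof of Lemma 3

Let $k_1<\dots<k_m$ be the indices with $r_k\in S$, and put $k_0=0$. For every other index $k\in[d]$, type $g_k$ buys $q_k$. For $j=1,\dots,m$, type $g_{k_{j-1}}$ buys $r_{k_j}$. The remaining type $g_{k_m}$ finds none of its cheap products. It buys $z$ exactly when $m=0$. ∎

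### A.5 Proof of Theorem 2

It suffices to bound the regret over the first $T_0$ periods. The hypotheses give $d^3\le T_0\le8^d$. Set
$$p=\frac1{4d^2},\quad\alpha=\frac1{8d},\quad c=\alpha p=\frac1{32d^3},\quad\beta=\frac c{1-p},\quad\varepsilon=\frac1{32d^2T_0^{1/3}}\le c.$$
Cheap products have price $p$, and $z$ has price 1.

**Step 1: The instances.** All instances share these background types.

| List | Probability of each |
|---|---|
| $(k^+,k^-)$ and $(k^-,k^+)$, for $k\in[d]$ | $\alpha$ |
| $(k^+,z)$ and $(k^-,z)$, for $k\in[d]$ | $\beta$ |
| $(z)$ | $1/4$ |

For regular $Q$, the instance $\boldsymbol\lambda^Q$ adds $g_0,\dots,g_d$, each with probability $\varepsilon$. A reference instance $\boldsymbol\lambda^{\rm ref}$, used only for comparison, instead adds the $2d$ lists $(k^+)$ and $(k^-)$, each with probability $\varepsilon$. In all instances the empty list takes the remaining probability, which exceeds $1/4$. The collection $\mathcal F$ contains all these lists, for all $Q$.

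**Step 2: The margin.** Put $s_k=x_{k^+}+x_{k^-}$ and $\sigma=\sum_k|s_k-1|$. In (1), the four background lists of pair $k$ contribute at most
$$2\alpha p\min\{1,s_k\}+2\beta-\beta(1-p)s_k=2\beta+c-c|s_k-1|,$$
with equality when $x_z=1$. So the background has a common value $R_0$ on regular assortments, and its value at $x$ is at most
$$R_0-c\sigma-(1-x_z)/4.\tag{7}$$

Let $t=\max\{1-x_z,x_{r_1},\dots,x_{r_d}\}$. The term in which $g_0$ buys $z$ contributes $\varepsilon(1-t)$. The other terms of $g_0,\dots,g_d$ number $d(d+3)/2\le2d^2$ and each has weight $\varepsilon p$. Their sum is therefore $(\varepsilon/2)$-Lipschitz in $\|\cdot\|_\infty$.

Since $1-x_{q_k}\le x_{r_k}+|s_k-1|$, we have $\|x-Q\|_\infty\le t+\sigma$. Hence, under $\boldsymbol\lambda^Q$,
$$f^{\rm rank}(Q)-f^{\rm rank}(x)\ge c\sigma+\varepsilon t-\frac\varepsilon2\|x-Q\|_\infty\ge\frac\varepsilon2\|x-Q\|_\infty\ge\frac{\varepsilon}{2n}\|x-Q\|_1.$$
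Moreover $\varepsilon/(2n)\ge\varepsilon/(5d)=1/(160d^3T_0^{1/3})\ge\gamma$. Thus (2) holds with $S^*=Q$.

**Step 3: Losses.** By Lemma 3, every regular $S\ne Q$ loses exactly $\varepsilon$. At $Q$, each of $g_0,\dots,g_d$ pays the highest price on its list. By (7), every irregular assortment therefore loses at least $c\ge\varepsilon$.

**Step 4: Information.** Let $D_Q(S)$ be the Kullback–Leibler divergence $\mathrm{KL}(\text{law under }\boldsymbol\lambda^{\rm ref}\,\|\,\text{law under }\boldsymbol\lambda^Q)$ of one purchase from $S$. We bound it by the $\chi^2$-divergence.

- For regular $S\ne Q$, Lemma 3 gives $D_Q(S)=0$.
- For $S=Q$, only the probabilities of $z$ and of no purchase differ. Each differs by $\varepsilon$ and is at least $1/4$, so $D_Q(Q)\le8\varepsilon^2$.
- For irregular $S$, each outcome in $S\cup\{0\}$ has probability at least $\alpha$, and $\|\boldsymbol\lambda^Q-\boldsymbol\lambda^{\rm ref}\|_1\le4d\varepsilon$. So $D_Q(S)\le(4d\varepsilon)^2/\alpha=128d^3\varepsilon^2$.

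**Step 5: Change of measure.** Let $J=\lfloor1/(1024d^3\varepsilon^2)\rfloor$. Stop the policy after $T_0$ periods, or earlier if it is about to make its $(J+1)$-st irregular offer. Let $\mathbb P^{\rm ref}$ and $\mathbb P^Q$ be the laws of the stopped history, and let $N_Q$ count the offers of $Q$ in it. The chain rule gives
$$\mathrm{KL}(\mathbb P^{\rm ref}\|\mathbb P^Q)\le\tfrac18+8\varepsilon^2\,\mathbb E^{\rm ref}N_Q.$$
We have $\sum_QN_Q\le T_0$ and $8\varepsilon^2T_02^{-d}=T_0^{1/3}2^{-d}/(128d^4)\le\frac18$. So the divergence averages at most $\frac14$ over the $2^d$ choices of $Q$.

Let $E_Q$ be the event that the policy is not stopped early and $N_Q>T_0/2$. These events are disjoint. Pinsker's and Jensen's inequalities give
$$2^{-d}\sum_Q\mathbb P^Q(E_Q)\le2^{-d}+\sqrt{1/8}<\tfrac23.$$

Choose $Q$ with $\mathbb P^Q(E_Q)<\frac23$. Outside $E_Q$, Step 3 shows that the unstopped policy loses at least $\min\{c(J+1),\varepsilon T_0/2\}$. Since $c(J+1)\ge2^{-15}d^{-6}\varepsilon^{-2}=\varepsilon T_0$, its regret is at least $\varepsilon T_0/6=T_0^{2/3}/(192d^2)$. ∎

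### A.6 Proof of Corollary 1

For $a\le\frac23$, we have $\min\{T^{2/3},\gamma^{-2}\}\le T^a\gamma^{-(2-3a)}$. For $a>\frac23$, the minimum is at most $T^a$. Since $\gamma\le1$, Theorem 1 gives sufficiency.

For necessity, take $T=8^d$ and $\gamma=1/(160d^32^d)$. Theorem 2 gives regret at least $4^d/(192d^2)$, while the proposed bound is $\mathrm{poly}(d)\,2^{(3a+b)d}$. Letting $d\to\infty$ forces $3a+b\ge2$. ∎

### A.7 Proof of Theorem 3

**Part (i).** Let all prices be 1. For each assortment $Q\ni1$, define a tree that checks all products in turn. It leaves at the first disagreement with $Q$, and buys product 1 if there is none. With all probability on this tree, $f^{\rm tree}(x)\le1-\|x-Q\|_\infty$ and $f^{\rm tree}(Q)=1$. The margin is therefore $1/n$.

No sale occurs until $Q$ is offered. Along a history without sales, a policy tries at most $T\le2^{n-2}$ of the $2^{n-1}$ candidates. Some $Q$ is therefore missed with probability at least $\frac12$, and then the loss is $T$.

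**Part (ii).** Run phases with $\varepsilon=\frac12,\frac14,\dots$. For each index set $I$, offer its given assortment $\lceil3n\ln(2\kappa T^2)/\varepsilon^2\rceil$ times, and let $\tilde\lambda(I)$ be the sales frequency of its given product. Let $\Lambda_\varepsilon$ be the polytope of type distributions satisfying
$$|\tilde\lambda(I)-\lambda(I)|\le\varepsilon\big(\lambda(I)+1/n\big)\qquad\text{for all }I.$$
If it is empty, commit to any assortment. By Bernstein's inequality, $\boldsymbol\lambda^0\in\Lambda_\varepsilon$ with probability at least $1-T^{-2}$. Failures thus contribute at most 1 to the regret, and we assume that none occurs.

Define $\underline f(x)=\min_{\boldsymbol\lambda\in\Lambda_\varepsilon}f^{\rm tree}(x,\boldsymbol\lambda)$, so that $\underline f\le f^{\rm tree}$. The index sets of one assortment are disjoint, so every $\boldsymbol\lambda\in\Lambda_\varepsilon$ satisfies $\sum_{i\in S}|\tilde\lambda(I_{i,S})-\lambda(I_{i,S})|\le2\varepsilon$. Hence $\underline f(S)\ge R(S)-4\varepsilon$ for every assortment $S$.

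For each literal $u$, compute $M_u=\max\{\underline f(x):x_u=1\}$. The maximizing leaf vectors $y_g$ do not depend on $\boldsymbol\lambda$, so
$$\underline f(x)=\max_y\min_{\boldsymbol\lambda\in\Lambda_\varepsilon}\sum_{g,\ell}\lambda_gp_\ell y_{g,\ell}.$$
Dualizing the inner minimum expresses $M_u$ as an LP of polynomial size. If $|M_i-M_{\bar i}|>4\varepsilon$ for every $i$, commit to the assortment formed by the literals with the larger values.

For $u\in[S^*]$, we have $M_u\ge R^*-4\varepsilon$ and, by (2), $M_{\bar u}\le R^*-\gamma$. Thus $M_u-M_{\bar u}\ge\gamma-4\varepsilon$. The policy can therefore commit only to $S^*$, and it does so once $8\varepsilon<\gamma$. Exploration takes $O(\kappa n\log(2\kappa T)/\gamma^2)$ periods, and regret never exceeds $T$.

**Part (iii).** Satisfiability is NP-complete for formulas with three distinct variables per clause and at most four occurrences of each variable (Tovey 1984). Take such a formula with $\nu$ variables and $m$ clauses.

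For variable $k$, create products $k^+$ and $k^-$ of price $\frac12$, representing its two literals, and a product $z_k$ of price 1. Create the five lists
$$(k^+,k^-),\quad(k^-,k^+),\quad(k^+,z_k),\quad(k^-,z_k),\quad(z_k).$$
For each clause, create the list of its three literal products. There are $D=5\nu+m$ types. Each product lies in at most seven lists, each of length at most three. So $\kappa=O(n)$, and the index sets and their pairs $(i,S)$ can be enumerated in polynomial time.

Let $T=D^{2H}$ for an integer constant $H$ chosen below, and let $\varepsilon=1/(2\sqrt T)$. Suppose the formula has a satisfying assignment, with true literal products $q_k$ and false ones $r_k$. Let $\boldsymbol\lambda^0$ give probability $(1-\varepsilon)/D$ to $(q_k,z_k)$, probability $(1+\varepsilon)/D$ to $(r_k,z_k)$, and probability $1/D$ to every other type.

Each clause type contributes at most $\frac12$ to $Df^{\rm tree}(x)$, since its leaf masses sum to one. Using $f^{\rm tree}\le f^{\rm rank}$ type by type, the five lists of variable $k$ contribute at most
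$$\tfrac52-\tfrac12|x_{q_k}+x_{r_k}-1|+\tfrac\varepsilon2(x_{q_k}-x_{r_k})+x_{z_k}.$$
All these bounds are attained and maximized at $S^*=\{q_k,z_k:k\in[\nu]\}$. It follows that (2) holds with $\gamma=\varepsilon/(2D)$. It also follows that an assortment loses at least $1/(2D)$ unless its literal products form a satisfying assignment.

A policy with the stated guarantee has regret at most $\mathrm{poly}(D,\log T)\,T^{a+b/2}$. Since $a+b/2<1$, we can fix $H$ so that this is at most $T/(20D)$ for all large $D$. By Markov's inequality, the policy then offers a satisfying assignment with probability at least $0.9$.

Now simulate the policy with types drawn uniformly from $\mathcal F$, which requires no knowledge of the assignment. The divergence of $\boldsymbol\lambda^0$ from the uniform distribution is at most $2\nu\varepsilon^2/D\le\varepsilon^2$. Over $T$ periods, Pinsker's inequality bounds the total variation distance by $\sqrt{1/8}<0.36$.

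The simulation therefore finds a satisfying assignment with probability above $\frac12$ whenever one exists. It takes polynomial time, and every proposed assignment can be checked. Hence NP = RP. ∎
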